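# The Precision–Recall Tradeoff of Dimensionality Reduction is a Staircase

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the optimal tradeoff between precision and recall for dimensionality reduction maps, with no continuity assumption. Let data on an $n$-dimensional manifold be mapped to $\mathbb R^m$, and let relevant neighbourhoods have radius $r$. Suppose a recall strictly between $1/(k+1)$ and $1/k$ is required, and a fraction $\delta$ of the queries may fail. Then the best achievable precision has order
$$(r+\delta^{1/k})^{\max(n-m-k+1,\,0)}.$$
The exponent jumps at recall $1/2,1/3,\dots,1/(n-m+1)$. The last threshold remains exact when the retrieval radius may depend on the query, as in nearest neighbour search. Both results hold for finite samples. The main tools are two new waist inequalities for multivalued maps.

## 1 Introduction

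A dimensionality reduction (DR) map $f$ can be viewed as a retrieval system [2]. For a query $x$, the relevant data form a ball $U$ of radius $r$ around $x$. The system returns $f^{-1}(V)$, where $V$ is a ball around $f(x)$. Precision and recall measure how well these sets agree.

Lui, Ding, Huang and McCann [1] showed that the two cannot both be perfect when the embedding dimension $m$ is below the intrinsic dimension $n$. They also used the waist inequality to bound the precision of Lipschitz maps. This leaves the tradeoff itself open: how much precision can be bought by giving up some recall? The question is mainly about discontinuous maps, since methods such as t-SNE cut the data into pieces [3]. The authors of [1] also asked for a theory in the discrete setting.

Our first main result gives the optimal tradeoff over all maps, for continuous distributions and for finite samples. It is a staircase. For example, when a five-dimensional manifold is drawn in the plane, the best guarantees that hold for every query are:

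| Recall | $(\frac12,1)$ | $(\frac13,\frac12)$ | $(\frac14,\frac13)$ | $(0,\frac14)$ |
|---|---|---|---|---|
| Order of precision | $r^3$ | $r^2$ | $r$ | $1$ |

Lowering recall from $0.99$ to $0.51$ gains only a constant factor. Accepting a recall just below $1/k$ is worth exactly $k-1$ extra embedding dimensions. We also find the sharp dependence on the fraction of queries allowed to fail.

Our second main result lets every query choose its own retrieval radius. Constant precision is still possible below recall $1/(n-m+1)$ and impossible above it. In particular, in any planar plot of a large uniform sample from a closed $n$-manifold, some point keeps at most about a $1/(n-1)$ fraction of its nearest neighbours.

The proofs start from a simple observation. If recall exceeds $1/(k+1)$, then $k+1$ nearly identical queries cannot retrieve disjoint sets. Locally, $f$ therefore has at most $k$ branches. We prove that such a map must have a large fiber, by combining Gromov's filling method with a random partition of the target and a local lemma. The matching maps come from a variational problem. For query-dependent radii we need a different, homological argument, in which balls in $\mathbb R^m$ are treated as points of hyperbolic space.

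### 1.1 Notations

Let $\mathcal M$ be a compact connected Riemannian $n$-manifold, possibly with boundary, with distance $d$ and volume $\mathrm{Vol}_n$. The Euclidean ball $B^n_R$ is one example. Let $1\le m<n$. Balls $B(x,t)$ are open, $A\oplus h$ is the open $h$-neighbourhood of $A$, and all maps are Borel.

The data are described by a probability measure $\nu$ on $\mathcal M$. We call it *$(\Lambda,h)$-uniform* if every Borel set $A$ satisfies
$$\mathrm{Vol}_n(A)\le\Lambda\,\nu(A\oplus h),\qquad \nu(A)\le\Lambda\,\mathrm{Vol}_n(A\oplus h).$$
A density between $1/\Lambda$ and $\Lambda$ has this property for every $h>0$. Proposition 1 covers finite samples.

Positive constants $c,C$ may change from line to line. They depend only on $\mathcal M$, $m$, $\Lambda$ and the recall level $\rho$. We write $a\asymp b$ for $cb\le a\le Cb$.

**Standing assumption.** We have $r\le r_0$, and $\nu$ is $(\Lambda,\theta r)$-uniform, where $r_0$ and $\theta$ are sufficiently small constants with the same dependence. In particular, for all $x\in\mathcal M$,
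$$\nu(B(x,r/2))\ge cr^n,\qquad \nu(B(x,t))\le Ct^n\quad(t\ge r).\tag{1}$$

## 2 Precision and recall

### 2.1 The optimal precision

**Definition 1 (Precision and Recall, after [1]).** Given $f:\mathcal M\to\mathbb R^m$ and $r_V>0$, let $U_x=B(x,r)$ and $V_x=B(f(x),r_V)$. Set
$$\mathrm{Precision}^f(x)=\frac{\nu(U_x\cap f^{-1}(V_x))}{\nu(f^{-1}(V_x))},\qquad \mathrm{Recall}^f(x)=\frac{\nu(U_x\cap f^{-1}(V_x))}{\nu(U_x)},$$
with $0/0=0$.

**Definition 2 (Optimal Precision).** Let $P(\rho,\delta)$ be the supremum of the $p$ for which some $f$ and $r_V$ satisfy
$$\nu\{x:\ \mathrm{Recall}^f(x)\ge\rho\ \text{ and }\ \mathrm{Precision}^f(x)\ge p\}\ge1-\delta.$$
Define $P^{\rm ad}(\rho,\delta)$ in the same way, but allow $r_V$ to be any positive function of $x$.

### 2.2 The tradeoff for arbitrary DR maps

**Theorem 1 (Precision and Recall Staircase).** *Let $k\ge1$ be an integer, $\frac1{k+1}<\rho<\frac1k$ and $0\le\delta\le\frac12$. Then*
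$$P(\rho,\delta)\asymp\big(r+\delta^{1/k}\big)^{\max(n-m-k+1,\,0)}.$$

The upper bound is proved in Appendix B, and also holds at $\rho=1/k$. The lower bound is proved in Appendix C. For $\delta=0$, the construction cuts $\mathcal M$ into pieces that are thin in $k-1$ directions, with at most $k$ pieces meeting anywhere. It then projects each piece to its own region of $\mathbb R^m$.

**Remark 1.** A Lipschitz map with $r_V=r\,\mathrm{Lip}(f)$ has recall one. For such a map, Theorem 2 of [1] gives a query of precision $O(r^{n-m})$. Theorem 1 shows that any recall above $1/2$ forces the same loss, and that $1/2$ cannot be lowered. Unlike those of [1], our constants are not explicit in $n$.

**Remark 2.** The theorem also counts failures. Suppose $k\le n-m$, and the required precision $p$ lies between $Cr^{n-m-k+1}$ and $c$. Then the least possible fraction of failing queries has order $p^{k/(n-m-k+1)}$.

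### 2.3 Query-dependent radii and finite samples

**Theorem 2 (Threshold for Adaptive Retrieval).** *Let $0\le\delta\le\frac12$. If $\rho<\frac1{n-m+1}$, then $P^{\rm ad}(\rho,\delta)\ge c$. If $\rho>\frac1{n-m+1}$, then*
$$P^{\rm ad}(\rho,\delta)\le C(r+\delta)^c.$$

The first assertion follows from Theorem 1. The second is proved in Appendix D.

**Proposition 1.** *Draw $N$ independent points from a density between $2/\Lambda$ and $\Lambda/2$. If $Nr^n\ge C\log N$, their empirical measure is $(\Lambda,\theta r)$-uniform with probability at least $1-1/N$.*

On this event, Theorems 1 and 2 apply to all embeddings of the sample at once, however they are computed.

**Corollary 1 (Nearest Neighbours).** *Draw $N$ uniform points from a manifold $\mathcal M$ without boundary. Let $K/\log N\to\infty$ and $K/N\to0$. The following hold with probability tending to one.*

1. *Let $\rho>\frac1{n-m+1}$. In every embedding into $\mathbb R^m$ without tied distances, some point has fewer than $\rho K$ of its $K$ true nearest neighbours among its $\lfloor K(N/K)^c\rfloor$ nearest neighbours in the embedding.*
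2. *Let $\rho<\frac1{n-m+1}$. In some embedding, every point has at least $\rho K$ of them among its $CK$ nearest neighbours in the embedding.*

Proposition 1 and Corollary 1 are proved in Appendix E.

### 2.4 Multivalued waist inequalities

The upper bounds rest on two statements about the grid $[L]^n=\{0,\dots,L\}^n$, where $L\ge1$. In both, $n\ge m+k$, and $c$ depends only on $n$ and $m$.

**Theorem 3 (Multivalued Waist Inequality).** *Let $Z\subset[L]^n$ satisfy $|Z|\le cL^{n-k}$. Suppose $g:[L]^n\setminus Z\to\mathbb R^m$ sends the remaining vertices of each unit cube into a union of $k$ sets of diameter at most $1$. Then some unit ball contains $g(v)$ for at least $cL^{n-m-k+1}$ vertices $v$.*

The *ply* of an indexed family of balls is the largest number of them with a common point.

**Theorem 4 (Waist Inequality for Arbitrary Radii).** *Assign a ball in $\mathbb R^m$ to each vertex of $[L]^n$. If no unit cube carries $k+1$ pairwise disjoint balls, then the ply is at least $cL^c$.*

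These are proved in Appendices A and D.

## 3 Wasserstein measure

To measure how far the retrieved data lie from the relevant data, [1] proposed the $L_2$-Wasserstein distance
$$W(x)=W_2\big(\mathbb P_{U_x},\mathbb P_{f^{-1}(V_x)}\big),$$
where $\mathbb P_A$ is $\nu$ conditioned on $A$. The same threshold decides whether this distance can stay at the scale $r$. Here $r_V$ is fixed.

**Theorem 5 (Wasserstein Threshold).** *Suppose $k\le n-m$ and almost every query has recall at least $\rho>\frac1{k+1}$. Then*
$$W(x)\ge c\,r^{(m+k-1)/n}$$
*on a set of positive measure. Conversely, if $\mathcal M=B^n_R$ and $\rho<\frac1{n-m+1}$, then some map has recall at least $\rho$ and $W(x)\le Cr$ at every query.*

The proof is in Appendix E.

## 4 Relation to waist inequalities and embedding lower bounds

Gromov's waist inequality [4] concerns continuous maps. Akopyan and Karasev [9] allow discontinuities on certain sets of high codimension. Our maps may be torn along hypersurfaces that pass near every point.

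The closest results are those of Karasev [6] and Matdinov [7], who proved a conjecture of Matoušek and Přívětivý [8]. They show that if every unit cube of $[L]^n$ sees at most $k$ colours, then some colour is used $cL^{n-k+1}$ times. This is Theorem 3 for a discrete target and $Z=\emptyset$. Applying it to a standard partition of $\mathbb R^m$ allows $k(m+1)$ colours per cube, and gives only the exponent $n-k(m+1)+1$. Theorem 3 shows that the costs of branching and of the target dimension add, as Hurewicz's theorem on finite-to-one maps [11] suggests.

With $m=1$, Theorem 3 also shows that every $k$-colouring of the grid with diagonals has a colour class of bandwidth $\Omega(L^{n-k})$. Compare [10] for treewidth with two colours in dimension three, and [17] for partitions that meet each small ball in few pieces.

Several ingredients have precedents.

- Lemma 1 is the filling argument of [5, 6, 7], with the contribution of each cube recorded.
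- Randomly weighted Voronoi partitions appear in [12].
- Local lemmas for sums, close to Lemma 2, appear in [13] and [14, Lemma 3.5].
- Lemma 4 extends the familiar cut-minimization argument for graph partitions with degree constraints [23].
- Appendix D uses ideas related to regular maps [24], finite quotients [19], and the asymptotic dimension of intersection graphs [18].

Recent lower bounds for embeddings treat exact neighbourhood preservation for typical graphs [20], t-SNE on high-dimensional data [21], and triplet accuracy [22]. We know of no earlier determination of the optimal precision at a given recall for manifold data.

## 5 Conclusions

For a fixed retrieval radius, the order of the optimal precision depends on recall only through $\lfloor1/\rho\rfloor$, away from the jump points. The final threshold $1/(n-m+1)$ also holds for nearest neighbour retrieval.

Three questions remain open. We have not determined the order at the points $\rho=1/k$, or the best exponent in Theorem 2. We have also not tracked the dependence of the constants on $n$, which decides how large a sample must be for the staircase to be visible.

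## A Proof of Theorem 3

For a labelling $\chi$ of $[L]^n$ and a unit cube $Q$, let $\chi(Q)$ be the set of labels on its vertices. Put
$$w_Q=L^{|\chi(Q)|-n-1}.$$

**Lemma 1 (Filling).** *For every labelling, some label $a$ satisfies $\sum_{Q:\,a\in\chi(Q)}w_Q\ge c_n$, where $c_n>0$ depends only on $n$.*

*Proof.* We use cubical cochains modulo $2$, with coboundary $\partial^*$ and support size $|\cdot|$.

Every cocycle $z$ of positive degree equals $\partial^*y$ for some $y$ with $|y|\le n(L+1)|z|$. To see this, choose a grid hyperplane $x_n=t$ on which the restriction $z'$ of $z$ has $|z'|\le|z|/(L+1)$. For a face parallel to this hyperplane, let $y_0$ be the sum of $z$ over the prism between the face and its projection. Set $y_0=0$ on other faces. Then $|y_0|\le L|z|$, and $z+\partial^*y_0$ is the pullback of $z'$. By induction on $n$, $z'=\partial^*y'$ with $|y'|\le(n-1)|z|$. Adding the pullback of $y'$ to $y_0$ gives $y$.

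Triangulate the grid in the standard way, without new vertices. For a set $\sigma$ of $j+1$ labels, let $c_\sigma$ be the $j$-cochain counting, on each $j$-face, the $j$-simplices with label set $\sigma$. Counting facets, as in Sperner's lemma, gives
$$\partial^*c_\sigma=\sum_{b\notin\sigma}c_{\sigma\cup b}.$$
Put $F_\sigma=0$ for $|\sigma|=n+2$. For $|\sigma|=n+1,\dots,2$, use the bound above to solve
$$\partial^*F_\sigma=c_\sigma+\sum_{b\notin\sigma}F_{\sigma\cup b}.$$
The right side is a cocycle, because every term of its coboundary occurs twice.

For the same reason $z_a=c_{\{a\}}+\sum_{b\ne a}F_{\{a,b\}}$ is a $0$-cocycle, and hence constant. Since $\sum_az_a=1$, some $z_a$ is identically $1$.

Let $\alpha_j$ and $\beta_j$ be the sums of $|c_\sigma|$ and $|F_\sigma|$ over all $\sigma\ni a$ of size $j+1$. Then $\beta_j\le CL(\alpha_j+\beta_{j+1})$. Also, $\alpha_j$ is at most $C$ times the number of cubes with $a\in\chi(Q)$ and $|\chi(Q)|>j$. Therefore
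$$L^n\le|z_a|\le\alpha_0+\beta_1\le C\sum_{j=0}^nL^j\alpha_j\le C\sum_{Q:\,a\in\chi(Q)}L^{|\chi(Q)|-1}.\qquad\square$$

**Lemma 2 (Local Lemma for Sums).** *Let $(\omega_a)_{a\in A}$ be finitely many independent variables. Let $w_i\ge0$ be finitely many random variables, where $w_i$ depends only on $(\omega_a)_{a\in S_i}$ and $|S_i|\le s$. Suppose $\sum_{i:\,a\in S_i}\mathbb Ew_i\le\varepsilon$ for all $a$. Then, with positive probability,*
$$\sum_{i:\,a\in S_i}w_i\le s2^s\varepsilon\qquad\text{for all }a.$$

*Proof.* Put $\eta=s2^s\varepsilon$, and take further independent variables $\xi_a$, uniform on $[0,\eta]$. For $T\subset A$, let $\ell_a(T)=\sum_{i:\,a\in S_i\subset T}w_i$. Let $E(T)$ be the event that $\ell_a(T)\le\xi_a$ for all $a\in T$. This event decreases as $T$ grows, and depends only on variables indexed by $T$.

We show by induction on $|T|$ that $\mathbb P(E(T))\ge\frac12\mathbb P(E(T\setminus b))$ for all $b\in T$.

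Suppose $E(T\setminus b)$ holds and $E(T)$ fails. Then for some $a\in T$, the event $E(T\setminus\{a,b\})$ holds and $\ell_a(T\setminus b)\le\xi_a<\ell_a(T)$. Integrating first over $\xi_a$, the probability of this is at most
$$\frac1\eta\sum_{a\in T}\ \sum_{i:\,a,b\in S_i\subset T}\mathbb E\big[\mathbf 1_{E(T\setminus\{a,b\})}\,w_i\big]\le\frac s\eta\sum_{i:\,b\in S_i\subset T}\mathbb P(E(T\setminus S_i))\,\mathbb Ew_i.$$
By induction, $\mathbb P(E(T\setminus S_i))\le2^{s-1}\mathbb P(E(T\setminus b))$. The right side is therefore at most $\frac12\mathbb P(E(T\setminus b))$. It follows that $\mathbb P(E(A))>0$. $\square$

*Proof of Theorem 3.* Let $\varepsilon$ be a small constant, and let $|Z|\le\varepsilon L^{n-k}$. Suppose every closed ball of radius $2L$ contains $g(v)$ for at most $\varepsilon L^{n-k+1}$ vertices. Such a ball is covered by $CL^m$ unit balls, so it suffices to reach a contradiction.

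Let $A$ be a maximal $L$-separated subset of the image of $g$. Take independent $\omega_a$, $a\in A$, uniform on $[0,L]$. Label each $v\notin Z$ by the $a$ minimizing $|g(v)-a|+\omega_a$, breaking ties in a fixed order. This $a$ is within $2L$ of $g(v)$. Give all of $Z$ one extra label $\infty$, with a dummy variable $\omega_\infty$.

Let $S_Q$ consist of the points of $A$ within $2L$ of $g(Q\setminus Z)$, together with $\infty$ if $Q$ meets $Z$. Then $|S_Q|\le C$ and $\chi(Q)\subset S_Q$. Moreover, $w_Q$ depends only on variables indexed by $S_Q$. We claim that
$$\mathbb P\big(|\chi(Q\setminus Z)|\ge k+t\big)\le CL^{-t}\qquad(0\le t\le2^n).\tag{2}$$

Split the vertices of $Q\setminus Z$ into at most $k$ groups whose images have diameter at most $1$. Fix a representative of each group. On the event in (2), there are $t$ distinct labels in $\chi(Q\setminus Z)$ that no representative receives. Let $b$ be one of them. It occurs in a group whose representative $v$ has some label $a$, so
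$$0\le\big(|g(v)-b|+\omega_b\big)-\big(|g(v)-a|+\omega_a\big)\le2.$$
There are at most $C$ choices for the $t$ triples $(b,v,a)$. In each choice, no $a$ is one of the $b$'s. Conditionally on all other variables, each $\omega_b$ must therefore lie in a given interval of length $2$. This proves (2).

By (2), $\mathbb Ew_Q\le CL^{k-n-1}$ if $Q$ misses $Z$, and $\mathbb Ew_Q\le CL^{k-n}$ otherwise. Each $a\in A$ belongs to $S_Q$ for at most $2^n\varepsilon L^{n-k+1}$ cubes, and at most $2^n\varepsilon L^{n-k}$ cubes meet $Z$. Hence
$$\sum_{Q:\,a\in S_Q}\mathbb Ew_Q\le C\varepsilon\qquad\text{for every }a\in A\cup\{\infty\}.$$
Lemma 2 gives a labelling with $\sum_{Q:\,a\in\chi(Q)}w_Q\le C\varepsilon$ for all $a$. For small $\varepsilon$ this contradicts Lemma 1. $\square$

## B Proof of the upper bound in Theorem 1

We identify $\mathcal M$, by a bi-Lipschitz homeomorphism, with a union of $n$-dimensional faces of a cube $[0,1]^D$. To do so, realize a smooth triangulation inside the standard simplex on its $D$ vertices, and project radially onto $\{\max_ix_i=1\}$. For $B^n_R$ we simply use $[0,1]^n$. Balls and neighbourhoods in $\mathcal M$ still refer to $d$.

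The next lemma allows query-dependent radii.

**Lemma 3 (Discretization).** *Let $\Gamma$ be a set of queries with recall at least $\rho>\frac1{k+1}$, and let $\nu(\Gamma)\ge1-\delta$. There is a $q\times\dots\times q$ array of disjoint cells in $\mathcal M$, with $q\asymp1/r$, that has the following properties.*

1. *No $2\times\dots\times2$ block of cells contains $k+1$ points of $\Gamma$ whose balls $V_x$ are pairwise disjoint.*
2. *Call a cell good if it meets $\Gamma$ in measure at least $cr^n$, and bad otherwise. For each $1\le L<q$, some block of side $L+1$ has at most $C\delta L^n$ bad cells.*

*Proof.* Sufficiently small balls of $\mathcal M$ are nearly isometric to subsets of $\mathbb R^n$. So for small $\eta$, for $\theta\le\eta$, and for $r_0$ small in terms of $\eta$, uniformity gives
$$\nu\big(B(z,(1+\eta)r)\setminus B(z,(1-\eta)r)\big)\le C\eta r^n\qquad\text{for all }z.$$
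Since $(k+1)\rho>1$, (1) lets us fix $\eta$ so that
$$\nu(B(z,(1+\eta)r))<(k+1)\rho\,\nu(B(z,(1-\eta)r)).$$
For $x\in\Gamma\cap B(z,\eta r)$, the set $U_x\cap f^{-1}(V_x)$ lies in the larger ball. Its measure is at least $\rho$ times that of the smaller ball. Thus $k+1$ such sets cannot be disjoint.

Divide one $n$-face of $\mathcal M$ into $q^n$ equal open cubes. Take $q\asymp1/r$ large enough that each $2\times\dots\times2$ block lies in a ball of radius $\eta r$. This gives part 1.

If $\theta$ is small, uniformity applied to the middle half of a cell shows that the cell has measure at least $2cr^n$. Hence at most $C\delta q^n$ cells are bad. Averaging over $\lfloor q/(L+1)\rfloor^n$ disjoint blocks gives part 2. $\square$

*Proof of the upper bound.* We may assume $k\le n-m$, since otherwise the bound is trivial. Rescale so that $r_V=1/4$. Let $\Gamma$ be the set of queries with recall at least $\rho$ and precision at least $p$, and suppose $\nu(\Gamma)\ge1-\delta$. By (1),
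$$\nu(f^{-1}(V_x))\le Cr^n/p\qquad(x\in\Gamma).\tag{3}$$
A set of diameter less than $1/4$ either misses $f(\Gamma)$ or lies in one of these balls $V_x$. So
$$\nu(\Gamma\cap f^{-1}(B))\le Cr^n/p\qquad\text{for every ball }B\text{ of radius }2.\tag{4}$$

By part 1 of Lemma 3, the image of the part of $\Gamma$ in a cell is covered by $k$ balls of radius $1/2$ centred in that image. The same holds for a $2\times\dots\times2$ block. For each good cell $v$, we can therefore choose $g(v)\in f(\Gamma\cap v)$ with
$$\nu\big(\Gamma\cap v\cap f^{-1}(B(g(v),\tfrac12))\big)\ge cr^n.$$
By (4), a unit ball contains $g(v)$ for at most $C/p$ cells. On each $2\times\dots\times2$ block, the values of $g$ lie in $k$ sets of diameter at most $1$.

Take $L=\lfloor c_1/(r+\delta^{1/k})\rfloor$ with $c_1$ small, so that $L<q$. If $L=0$, the desired bound follows from $p\le1$. Otherwise some block of side $L+1$ has at most $C\delta L^n\le Cc_1^kL^{n-k}$ bad cells. Apply Theorem 3 to this block, with $Z$ the set of bad cells. It gives $cL^{n-m-k+1}\le C/p$, as required. $\square$

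## C Proof of the lower bound in Theorem 1

A partition in which at most $k$ pieces meet can still have poor recall at sharp corners. The next lemma removes such corners.

**Lemma 4 (From Covers to Recall).** *Let $\rho<1/k$. There is a constant $T$ with the following property. Every finite cover $\{O_a\}$ of $\mathcal M$ by nonempty sets admits a Borel partition $\{X_a\}$ of $\mathcal M$, with $X_a\subset O_a\oplus Tr$, such that*
$$\nu(X_a\cap U_x)\ge\rho\,\nu(U_x)$$
*whenever $x\in X_a$ and $B(x,Tr)$ meets at most $k$ sets of the cover.*

*Proof.* Rescale distance and measure so that $r=1$, $\nu(U_x)\ge1/C_0$, and $\nu(B(x,t))\le C_0t^n$ for $t\ge1$. Put $\gamma=(1/k-\rho)/(5C_0)$. Let $\psi_a(x)=d(x,O_a)/S$, where $S$ is a large constant.

For a colouring $\chi$ with classes $X_a$, write $u_a(x)=\nu(X_a\cap U_x)$, and define
$$\mathcal E(\chi)=\tfrac12(\nu\times\nu)\{(x,y):d(x,y)<1,\ \chi(x)\ne\chi(y)\}+\int\psi_{\chi(x)}(x)\,d\nu(x).$$
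Colourings form a complete metric space under the distance $\nu(\chi\ne\chi')$, and $\mathcal E$ is continuous and nonnegative. By Ekeland's principle [15], some $\chi$ satisfies $\mathcal E(\chi')\ge\mathcal E(\chi)-\gamma\,\nu(\chi\ne\chi')$ for all $\chi'$. Recolouring a set $H\subset X_a$ with $b\ne a$ gives
$$\int_H\big[\nu(U_y\cap(X_a\setminus H))-u_b(y)+\psi_b(y)-\psi_a(y)\big]\,d\nu(y)\ge-\gamma\,\nu(H).\tag{5}$$
Hence, for almost every $x\in X_a$ and every $b$,
$$u_a(x)-\psi_a(x)\ge u_b(x)-\psi_b(x)-\gamma.\tag{6}$$
Recolour the exceptional null set by a maximizer of $u_b-\psi_b$. Then (6) holds everywhere.

Choosing $b$ with $x\in O_b$ shows that $d(x,O_a)\le S(C_0+1)$ for $x\in X_a$. Put $T=S(C_0+1)+2$. If $B(x,T)$ meets at most $k$ sets of the cover, then at most $k$ colours occur on $U_x$. So some colour $b$ has $u_b(x)\ge\nu(U_x)/k$.

We claim that $\psi_b(x)\le4\gamma$. Suppose not, and choose $b'$ with $x\in O_{b'}$. Then $\psi_b-\psi_{b'}>2\gamma$ on $B(x,\gamma S)$. Let $v(t)=\nu(X_b\cap B(x,t))$. For $t\le\gamma S$, apply (5) to the recolouring of $X_b\cap B(x,t)$ with $b'$. By Fubini's theorem, this gives
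$$C_0\big(v(t+1)-v(t)\big)\ge\gamma\,v(t).$$
So $v$ grows exponentially on $[1,\gamma S]$, starting from $v(1)\ge1/(kC_0)$. For large $S$ this contradicts $v(t)\le C_0t^n$, which proves the claim.

Now (6) gives $u_a(x)\ge\nu(U_x)/k-5\gamma\ge\rho\,\nu(U_x)$. $\square$

*Proof of the lower bound.* By monotonicity in $\rho$, we may assume $e=n-m-k+1\ge0$. We use the cubical model of Appendix B. Let $h=Cr$ bound the $\ell_\infty$-diameter of every ball of radius $(T+1)r$.

**A cover of $\mathbb R^{k-1}$.** For $i=0,\dots,k-1$, delete all points having a coordinate at distance less than $h$ from $2ih+2kh\mathbb Z$. What remains is a family of cubes at mutual distance at least $2h$. Each coordinate of a point rules out at most one $i$, so the $k$ families together cover $\mathbb R^{k-1}$.

Call these cubes $\Omega_j$. They have side at most $2kh$, and a set of $\ell_\infty$-diameter at most $h$ meets at most $k$ of them. For $k=1$ the cover is a single point.

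**From a cover of $\mathcal M$ to a map.** Let $\pi:\mathbb R^D\to\mathbb R^m$ be given by the first $m$ rows of a Vandermonde matrix, scaled to be $1$-Lipschitz on $\mathcal M$. Any $m$ of its columns are independent.

Given a cover, take the partition of Lemma 4. Set $f=\pi+y_a$ on $X_a$, with the points $y_a$ far apart, and set $r_V=r$. For $x\in X_a$,
$$X_a\cap U_x\subset f^{-1}(V_x)=X_a\cap\{|\pi-\pi(x)|<r\}.\tag{7}$$
Thus $x$ has recall at least $\rho$ whenever $B(x,Tr)$ meets at most $k$ sets of the cover.

**No failures.** Let $\tau:\mathbb R^D\to\mathbb R^{k-1}$ be given by the next $k-1$ Vandermonde rows, scaled to be $1$-Lipschitz for $\ell_\infty$. Cover $\mathcal M$ by the sets $\tau^{-1}(\Omega_j)$. Then every query has recall at least $\rho$.

On $f^{-1}(V_x)\oplus\theta r$, the map $(\pi,\tau)$ stays within $Cr$ of its value at $x$. It has rank $m+k-1$ on every $n$-face. By uniformity, $\nu(f^{-1}(V_x))\le Cr^{m+k-1}$, so every query has precision at least $cr^e$. This proves the bound when $\delta^{1/k}\le C_1r$, for any fixed $C_1$.

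**A fraction $\delta$ of failures.** Now suppose $\delta^{1/k}>C_1r$, with $C_1$ large. Choose $\ell$ with $1/\ell\in\mathbb N$ and
$$C_1r\delta^{-1/k}\le\ell\le2C_1r\delta^{-1/k}.$$
For $x\in\mathcal M$, let $t_1(x)\le\dots\le t_n(x)$ be the $n$ largest of the numbers $\mathrm{dist}(x_i,\ell\mathbb Z)$. On an $n$-face these come from the free coordinates, and the other $D-n$ numbers vanish. Each $t_i$ is $1$-Lipschitz for $\ell_\infty$. Put $b=10k^2h$, and now define
$$\tau=(t_1,\dots,t_{k-1}),\qquad O_\infty=\{t_k\le b\},\qquad\mathcal M_j=\tau^{-1}(\Omega_j)\setminus O_\infty.$$
For large $C_1$ we have $\ell\ge2b$ and $\nu(O_\infty\oplus Tr)\le C(r/\ell)^k\le\delta$.

On $\mathcal M_j$, each number $\mathrm{dist}(x_i,\ell\mathbb Z)$ is zero, exceeds $b$, or lies in one of $k-1$ fixed intervals of length at most $2kh$. So some $s_j\in[h,b-h]$ is at distance more than $h$ from all these numbers. Consequently $\mathcal M_j$ stays more than $h$ away from the hyperplanes $x_i\in s_j+\ell\mathbb Z$. These hyperplanes cut $\mathcal M_j$ into pieces of $\ell_\infty$-diameter at most $\ell$, at mutual distance at least $2h$.

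Use all these pieces, together with $O_\infty$, as the cover. Let $x\notin O_\infty\oplus Tr$. Then $B(x,Tr)$ meets at most $k$ sets of the cover, so $x$ has recall at least $\rho$.

By (7), the set $f^{-1}(V_x)\oplus\theta r$ has diameter at most $C\ell$, and on it $(\pi,\tau)$ stays within $Cr$ of its value at $x$. We bound its volume on each $n$-face.

- The condition on $\tau$ confines some $k-1$ free coordinates to boundedly many intervals of length $Cr$.
- Another $e$ free coordinates range over intervals of length $C\ell$.
- Given all of these, $\pi$ confines the last $m$ coordinates to a set of volume at most $Cr^m$.

Thus $\nu(f^{-1}(V_x))\le Cr^{m+k-1}\ell^e$. The precision at $x$ is at least $c(r/\ell)^e\ge c\,\delta^{e/k}$. $\square$

## D Proofs of Theorems 4 and 2

For a finite graph $G$, the Rips complex $R_sG$ has as simplices the vertex sets of diameter at most $s$ in the path metric. In this appendix homology has rational coefficients, and every graph has at most $Cs^n$ vertices within distance $s\ge1$ of any vertex.

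**Lemma 5 (Ball Systems are $m$-Dimensional).** *Assign balls $B_v\subset\mathbb R^m$ of ply at most $\kappa$ to the vertices of $G$, so that adjacent vertices have intersecting balls. Then for $m<i\le n$ and $s\ge1$, the map*
$$H_i(R_sG)\to H_i(R_{s'}G)$$
*is zero, where $s'=(2\kappa s)^C$.*

*Proof.* Write $\mathrm{poly}$ for any quantity at most $(2\kappa s)^C$. Let $\Sigma$ be the $n$-skeleton of $R_sG$. We will map $\Sigma$ to an $m$-dimensional polyhedron so that each fiber meets at most $\mathrm{poly}$ simplices.

**Step 1: map to hyperbolic space.** Write $B_v=B(c_v,r_v)$. Send $v$ to the point $(c_v,r_v)$ of the upper half-space model of $\mathbb H^{m+1}$. Extend affinely in the Klein model to a map $\phi:\Sigma\to\mathbb H^{m+1}$.

Add a loop at every vertex of $G$. For each edge $e=uv$ with $r_u\le r_v$, choose $y_e\in B_u\cap B_v$. Let $\gamma_e$ be the vertical geodesic $\{y_e\}\times[r_u,r_v]$. Its ends are within distance $1$ of $\phi(u)$ and $\phi(v)$.

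We use two standard consequences of the thinness of hyperbolic triangles. A geodesic simplex of dimension at most $n$ lies within $C$ of its edges. A geodesic lies within $C\log(2s)$ of any path of at most $3s$ geodesic segments with the same ends. Therefore $\phi(\sigma)$ lies within $C\log(2s)$ of the union of the $\gamma_e$, over the edges $e$ within distance $s$ of $\sigma$.

Tile the half-space by the boxes $Q\times[h,2h]$, where $Q$ is a closed dyadic cube of side $h$. These have bounded hyperbolic diameter. Each box has $2^m$ children directly below it and one parent. Call a box *occupied* if it meets $\phi(\Sigma)$. If $Q\times[h,2h]$ meets $\phi(\sigma)$, then some edge $e$ within distance $s$ of $\sigma$, with larger ball $B_v$, satisfies
$$\mathrm{dist}(y_e,Q)\le\lambda h,\qquad r_v\ge h/\lambda,\qquad\text{where }\lambda=(2s)^C.\tag{8}$$
This $B_v$ contains a ball of radius $h/\lambda$ lying within $(\lambda+2)h$ of $Q$. By the ply bound, there are at most $\mathrm{poly}$ such $v$. Hence each box meets the images of at most $\mathrm{poly}$ simplices.

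**Step 2: find unoccupied boxes.** Suppose $Q\times[h,2h]$ and all its descendants for $\Delta$ generations are occupied. Rescale so that $h=1$.

Generation $j$ has $2^{jm}$ boxes, and one edge satisfies (8) for at most $(C\lambda)^m$ of them. So for each $j\le\Delta$, at least $2^{jm}/\mathrm{poly}$ of the balls within distance $\lambda$ of $Q$ have radius at least $2^{-j}/\lambda$. Summing over the balls within distance $\lambda$ of $Q$,
$$\frac{\Delta}{\mathrm{poly}}\le\sum_v\ \sum_{j\ge0:\,2^{-j}/\lambda\le r_v}\Big(\frac{2^{-j}}\lambda\Big)^m\le2\sum_v\min(r_v,1)^m\le C\kappa\lambda^m.$$
The last inequality compares volumes, using the ply bound. Thus $\Delta\le\mathrm{poly}$.

**Step 3: collapse.** Define the depth of a box as the least number of generations down to an unoccupied box, with depth $0$ if it is unoccupied. All depths are at most $\mathrm{poly}$. For every occupied box, select a child whose depth is smaller by one.

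Treat the finitely many occupied boxes in order of increasing depth. When a box is treated, the open top face of its selected child meets no other remaining box. Retract the box onto its boundary minus this open face.

The composite is a continuous map $\Psi$ from the union of the occupied boxes to a polyhedron of dimension at most $m$. A point is moved again only if it lands in the top face of the box just treated, and that box is the selected child of its parent. So each fiber of $\Psi$ lies in boundedly many chains of selected children, each of length at most $\mathrm{poly}$. By Step 1, each fiber of $\Psi\circ\phi$ meets at most $\mathrm{poly}$ closed simplices.

**Step 4: pass to homology.** By compactness, the same bound holds for the preimage of a small neighbourhood of each point. Refine these neighbourhoods to an open cover of multiplicity at most $m+1$. The components of their preimages give a finite open cover of $\Sigma$, of multiplicity at most $m+1$, by connected sets that each meet at most $\mathrm{poly}$ simplices.

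Send each set of this cover to a vertex of a simplex it meets. This maps the nerve simplicially to $R_{s'}G$, for some $s'=\mathrm{poly}$. After enlarging $s'$ by a constant factor, the composite $\Sigma\to\text{nerve}\to R_{s'}G$ is linearly homotopic to the inclusion. The nerve has dimension at most $m$, so the inclusion is zero on $H_i$ for $i>m$. Every cycle of $R_sG$ of degree at most $n$ lies in $\Sigma$, which proves the lemma. $\square$

**Lemma 6 (Several Balls per Vertex).** *Let $1\le j\le n$. Assign $j$ balls to each vertex of $G$, with total ply at most $\kappa$. Suppose that the balls of any two adjacent vertices can be matched bijectively so that matched balls intersect. Then the conclusion of Lemma 5 holds.*

*Proof.* The matchings define a $j$-fold covering graph $\Pi:\widetilde G\to G$, and Lemma 5 applies to $\widetilde G$.

Let $\sigma$ be a simplex of $R_sG$ of dimension at most $n$. Split $\Pi^{-1}(\sigma)$ into components, joining points at distance at most $s$. Let $\Phi(\sigma)$ be the disjoint union of the full simplices on these components. It lies in $R_{n(n+1)s}\widetilde G$, increases with $\sigma$, and has no homology in positive degrees.

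We define a chain map $\mathrm{tr}$ with $\mathrm{tr}(\sigma)$ supported in $\Phi(\sigma)$. A vertex goes to the average of its lifts. For an edge of $R_sG$, take the $j$ lifts of a shortest path between its ends, and average the $j$ edges joining the ends of these lifts. In higher dimensions, choose $\mathrm{tr}(\sigma)$ to fill the cycle $\mathrm{tr}(\partial\sigma)$ in $\Phi(\sigma)$.

By induction, $\Pi\,\mathrm{tr}(\sigma)$ is a multiple of $\sigma$ with the same boundary, so it equals $\sigma$. If $z$ is an $i$-cycle of $R_sG$ with $m<i\le n$, then $\mathrm{tr}(z)$ bounds in $R_{s'}\widetilde G$ by Lemma 5. Hence $z=\Pi\,\mathrm{tr}(z)$ bounds in $R_{s'}G$. $\square$

*Proof of Theorem 4.* Let $\kappa$ be the ply. We may assume $L$ is large. Reflect the grid in each coordinate to obtain a cubical torus of side $2L$. This multiplies the ply by at most $2^n$.

For each face $F$ of the torus, choose a largest family $I(F)$ of pairwise disjoint balls among those at its vertices. Colour $F$ by $|I(F)|\in\{1,\dots,k\}$.

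If $F\subset F'$ have the same colour, then $I(F)$ and $I(F')$ can be matched by intersections. Otherwise, by Hall's theorem, some subfamily of $I(F)$ meets fewer members of $I(F')$ than its own size. Exchanging those members for the subfamily would enlarge $I(F')$, which is impossible.

Let $Y$ be the second barycentric subdivision of the torus. Its vertices are chains of faces. Let $Y_j$ be the full subcomplex on the chains that contain a face of colour $j$. These $k$ subcomplexes cover $Y$.

For nonempty $J\subset\{1,\dots,k\}$, put $Y_J=\bigcap_{j\in J}Y_j$. Give each vertex of $Y_J$ the family $I(F)$, for a face $F$ of colour $\min J$ in its chain. Adjacent vertices use nested faces, and the total ply is at most $C\kappa$. So Lemma 6 applies to the $1$-skeleton of $Y_J$, with its own path metric.

Consider the Mayer–Vietoris double complex
$$\mathcal D_{p,q}=\bigoplus_{|J|=p+1}C_q(Y_J),\qquad0\le p\le k-1.$$
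Its total homology is $H_*(Y)$. Represent the fundamental class of the torus by a total cycle $(z_0,\dots,z_{k-1})$, with $z_p\in\mathcal D_{p,n-p}$.

Replacing $Y_J$ by $R_sY_J$ gives double complexes $\mathcal D(s)$, since $R_sY_{J'}\subset R_sY_J$ for $J\subset J'$. They contain $\mathcal D$, increase with $s$, and have compatible augmentations to $C_*(R_sY)$.

The last nonzero component $z_p$ consists of ordinary cycles of degree $n-p\ge n-k+1>m$. By Lemma 6, they bound after $s$ is replaced by $(2\kappa s)^C$. Subtracting a total boundary then removes $z_p$ and otherwise changes only $z_{p-1}$. Start from $s=1$ and repeat this at most $k$ times. We find that the fundamental class vanishes in $H_n(R_sY)$ for some $s\le(2\kappa)^C$.

If $s<L/10$, however, $R_sY$ retracts onto the flat torus by affine extension on each simplex, so the class cannot vanish. Hence $(2\kappa)^C\ge L/10$. $\square$

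*Proof of Theorem 2.* Let $k=n-m$ and $\rho>\frac1{k+1}$. Let $\Gamma$ be the set of queries with recall at least $\rho$ and precision at least $p$, and suppose $\nu(\Gamma)\ge1-\delta$. Inequality (3) still holds. We first show, by Stone's cone argument [16], that
$$\nu\{x\in\Gamma:\ y\in V_x\}\le Cr^n/p\qquad\text{for every }y\in\mathbb R^m.\tag{9}$$

Cover $\mathbb R^m$ by boundedly many cones with apex $y$ and angular diameter at most $\pi/3$. Let $A$ be the set of $x\in\Gamma$ with $y\in V_x$ and $f(x)$ in a given cone. If $x,x'\in A$ and $|f(x')-y|\le|f(x)-y|$, then $|f(x')-f(x)|\le|y-f(x)|$, so $f(x')\in V_x$. Thus $A$ is a countable increasing union of sets that each obey the bound (3). This proves (9).

A ball of radius at least $t$ that meets $B(y,t)$ covers at least a $3^{-m}$ fraction of $B(y,3t)$. Integrating (9) therefore gives, for every ball $B$,
$$\nu\{x\in\Gamma:\ V_x\text{ meets }B\text{ and has radius at least that of }B\}\le Cr^n/p.\tag{10}$$

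Take $L=\lfloor c/(r+\delta^{1/n})\rfloor$. We may assume $L$ exceeds a large constant, since otherwise the claim is trivial. By Lemma 3, some block of side $L+1$ has no bad cells. From each of its cells, independently draw one query from $\nu$ conditioned on the part of $\Gamma$ in that cell.

Condition on one chosen ball. The number of other chosen balls that meet it and are at least as large is a sum of independent indicators. By (10), its mean is at most $C/p$. By Chernoff's inequality and a union bound, some choice makes all these numbers at most $C(1/p+\log L)$. Considering the smallest ball through a point shows that the ply obeys the same bound.

By part 1 of Lemma 3, Theorem 4 applies. It gives $cL^c\le C(1/p+\log L)$, so $p\le CL^{-c}\le C(r+\delta)^{c/n}$. $\square$

## E Proofs for Sections 2.3 and 3

*Proof of Proposition 1.* The Voronoi cells of a maximal $(\theta r/3)$-separated set have diameter less than $\theta r$ and volume at least $cr^n$. There are at most $Cr^{-n}$ of them. By Chernoff's inequality and a union bound, with probability at least $1-1/N$ each cell has empirical measure within a factor $2$ of its expectation. For any set $A$, the union of the cells that meet $A$ lies between $A$ and $A\oplus\theta r$. This gives both uniformity inequalities. $\square$

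*Proof of Corollary 1.* Fix a small $\varepsilon>0$. Choose $r\asymp(K/N)^{1/n}$ so that the expected number of sample points in an $r$-ball is $(1+\varepsilon+o(1))K$. With probability tending to one, the conclusion of Proposition 1 holds, and every sample point $x$ has between $K+1$ and $(1+2\varepsilon)K$ sample points in $U_x$. In particular, $U_x$ contains its $K$ nearest neighbours.

Suppose part 1 fails. Let $V_x$ contain exactly the images of $x$ and of its $\lfloor K(N/K)^c\rfloor$ nearest neighbours in the embedding. Then every query has recall at least $\rho/(1+2\varepsilon)$ and precision at least $\frac\rho2(K/N)^c$. For small $\varepsilon$ and $c$, this contradicts Theorem 2.

For part 2, apply Theorem 1 with recall $\rho+2\varepsilon$ and $\delta=0$. Each $V_x$ contains at most $CK$ points. At most $2\varepsilon K$ points of $U_x$ are not among the $K$ nearest neighbours of $x$, so at least $\rho K$ of those neighbours are retrieved. $\square$

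*Proof of Theorem 5.* By Appendix B, a set of queries of positive measure has precision at most $Cr^{n-m-k+1}$. For almost all of these queries, recall at least $\rho$ gives $\nu(f^{-1}(V_x))\ge cr^{m+k-1}$.

Let $t=c_1r^{(m+k-1)/n}$ with $c_1$ small. For small $r_0$ we have $t\ge2r$. By (1), at least half of $\mathbb P_{f^{-1}(V_x)}$ lies outside $B(x,t)$. Hence $W(x)\ge(t-r)/\sqrt2$, which is the first assertion.

For the converse, use the first construction of Appendix C with $D=n$ and $k=n-m+1$. The linear map $(\pi,\tau)$ is then invertible, so $f^{-1}(V_x)\subset B(x,Cr)$. Therefore $W(x)\le Cr$. $\square$
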